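# Causal Discovery from Discretized Data without Gaussianity: Two Levels or Infinitely Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery usually rests on tests of conditional independence (CI). When continuous variables are recorded only as ordered levels, existing methods reach their CI relationships by assuming a latent Gaussian copula. We determine what can be learned when this assumption is replaced by monotonicity of the mechanisms. We first show that marginal independences are the only equality constraints that survive discretization, even in linear models with nearly Gaussian noise. Latent CI therefore has no valid and consistent test. Nevertheless, the graph can often be recovered from inequalities. If any two variables are joined by at most one directed path, that is, if the graph is a multitree, then one bit per variable determines its Markov equivalence class, with unknown thresholds, mechanisms and noise distributions. This condition is exact. A class of graphs closed under edge deletion is identifiable from binary data if it consists of multitrees, and otherwise it is not identifiable at any fixed number of levels. We give an algorithm with a finite-sample guarantee, and show that arbitrary graphs are recovered at a finite resolution that depends on the distribution.

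## 1 Introduction

Conditional independence (CI) connects causal graphs to data, and most general-purpose discovery algorithms are built on CI tests. In surveys, clinical scales and ratings, however, a continuous variable $X_v$ is often seen only through a discretized version $\tilde X_v$.

Discretization breaks this connection. In the chain $X_1\to X_2\to X_3$ we have $X_1\perp\!\!\!\perp X_3\mid X_2$, but conditioning on $\tilde X_2$ leaves the endpoints dependent. Sun et al. (2025a) repair this with the test DCT, which solves bridge equations for the latent correlations. These equations require a Gaussian copula, which the authors name as a major limitation. Their experiments suggest that something can still be learned from non-Gaussian data, but do not say what (*related work is reviewed in App. C*).

The same chain shows what remains. Suppose each variable is cut once into "low" and "high", and a larger $X_2$ makes $X_3$ stochastically larger. Then

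$$
\mathbb P(X_3\text{ high}\mid X_2\text{ high},\,X_1\text{ low})\;>\;\mathbb P(X_3\text{ high}\mid X_2\text{ low},\,X_1\text{ high}).
$$

Indeed, the left side averages an increasing function of $X_2$ above the cut, and the right side averages it below the cut. If $X_1$ were the mediator, the opposite inequality would hold. The bits thus reveal which variable separates the other two, even though they cannot confirm that the separation is exact.

In this paper, we develop this observation and find its exact reach. Our contributions are as follows.

- We show that, for every directed acyclic graph (DAG), discretized linear models with unknown noise satisfy no equations beyond marginal independence (Thm. 2.1).
- We identify multitrees nonparametrically from one bit per variable, and give a finite-sample guarantee (Thms. 3.3 and 3.5). Multitrees include all polytrees and all two-layer networks, and can have $\lfloor p^2/4\rfloor$ edges on $p$ vertices.
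- **As our main result, we prove a dichotomy (Thm. 4.1).** For a class of DAGs closed under edge deletion, two levels suffice if the class consists of multitrees. In every other case, no fixed number of levels suffices.
- We show that an arbitrary DAG is recovered once the discretization is fine enough for the given distribution (Thm. 4.2).

## 2 Problem Setting and Need for Inequalities

**Problem Setting.** Let $V=\{1,\dots,p\}$. The latent vector $\boldsymbol X=(X_v)_{v\in V}$ has a positive density on $\mathbb R^p$ and is Markov to a DAG $G$. Each variable has $M_v\ge2$ levels and thresholds $d_{v,1}<\dots<d_{v,M_v-1}$. We observe

$$
\tilde X_v=1+\#\{m: d_{v,m}<X_v\}.
$$

We call the law of $\tilde{\boldsymbol X}$ the *table*. Unknown increasing transformations of the variables are absorbed into the thresholds.

Every vertex counts as its own ancestor and descendant. Two vertices are *linked* if they have a common ancestor. If no vertex of $S$ is linked to a vertex of $T$, then $\boldsymbol X_S\perp\!\!\!\perp\boldsymbol X_T$. We write $\mathcal I(G)$ for the set of tables that satisfy all these marginal independences.

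A DAG is a *multitree* if there is at most one directed path from any vertex to any other. Equivalently, no two distinct parents of a vertex are linked. To see this, follow two directed paths with the same endpoints backward until they first differ. A *polytree* is a DAG whose skeleton is a forest.

We say that $Y$ is *monotone in* $\boldsymbol Z=(Z_1,\dots,Z_k)$ if there are signs $\sigma_j$ and a version of the conditional law such that, for every $y$, the probability $\mathbb P(Y>y\mid \boldsymbol Z=\boldsymbol z)$ is strictly increasing in each $\sigma_jz_j$. The signs need not be known. A *monotone model* satisfies three assumptions:

- **(A1)** Each non-root $X_v$ is monotone in its parents $\boldsymbol X_{\mathrm{pa}(v)}$.
- **(A2)** For each edge $u\to v$, the variable $X_u$ is monotone in $X_v$.
- **(A3)** If $u$ and $v$ are linked, then $\tilde X_u$ and $\tilde X_v$ are dependent.

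On a multitree, (A1) and (A2) hold for all linear models with nonzero coefficients and positive log-concave noise densities, and for many nonlinear models. In particular, they cover the Gaussian copula. Assumption (A3) is a pairwise form of faithfulness, and is automatic on polytrees. App. B proves these statements and shows that neither (A2) nor (A3) can be dropped.

**Why not look for another bridge equation?** One might hope to replace the Gaussian equations by others that hold for unknown noise. The next theorem rules this out. For tuples of smooth positive densities $f=(f_v)$ and $f'=(f'_v)$, say that $f'$ is *$\eta$-close* to $f$ if each $\log(f'_v/f_v)$ and its first two derivatives are bounded by $\eta$ in absolute value.

**Theorem 2.1 (Only marginal independence survives).** *Let $H$ be any DAG, let $B$ be a coefficient matrix supported on its edges, and put $A=(I-B)^{-1}$. Suppose that $A_{vr}\neq0$ whenever a root $r$ is an ancestor of $v$. Fix any thresholds, any smooth positive densities $f$, and any $\eta>0$. Consider the models $\boldsymbol X=B\boldsymbol X+\boldsymbol\varepsilon$ with independent noises whose densities are $\eta$-close to $f$. Their tables contain a nonempty relatively open subset of $\mathcal I(H)$.*

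**Corollary 2.2 (Weak edges can be invisible).** *In the same setting, let the DAG $G$ arise from $H$ by adding an edge that creates no new linked pair. For every sufficiently small $w$, there are two models with exactly the same table, both with noise $\eta$-close to $f$. The first is on $H$ with coefficients $B$. The second is on $G$ with coefficients $B$ and weight $w$ on the new edge.*

The proofs are in App. A.1. As an example, take the chain $X_1\to X_2\to X_3$ with $f$ Gaussian, and add $X_1\to X_3$. Any test of $X_1\perp\!\!\!\perp X_3\mid X_2$ with level $\alpha$ over nearly Gaussian linear chains has power at most $\alpha$ against some fixed alternatives, at every sample size. Moreover, the tables of these chains fill an open set, so they cannot all satisfy the equation that DCT tests.

## 3 DOM: Dominance-Based Causal Discovery

**Notation.** Let $b_v=\mathbb 1\{X_v>h_v\}$, where $h_v=d_{v,1}$. This bit is a function of $\tilde X_v$, and any other threshold would serve equally well. A variable observed continuously can be cut anywhere, so this section also covers mixed data. We write $\bar s$ for the complement of a binary pattern $s$, and identify a vertex with the corresponding singleton.

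We proceed in three steps. We define an observable **dominance** relation, use it to **recover a multitree**, and then bound the **sample size**.

### 3.1 Comparing Separators Through Observations

To compare two possible separating sets for $v$, we look at the observations in which they push $v$ in opposite directions.

**Definition 3.1 (Dominance).** For disjoint nonempty $S,T\subseteq V\setminus\{v\}$, let $\mu(s,t)=\mathbb P(b_v=1\mid b_S=s,\ b_T=t)$ and

$$
\operatorname{gap}_v(S,T)=\max_s\Big[\min_t\mu(s,t)-\max_t\mu(\bar s,t)\Big].
$$

We say that $S$ *dominates $T$ at $v$*, written $S\succ_vT$, if this gap is positive.

**Lemma 3.2 (Properties of dominance).**

*(a) In any table for which the gaps are defined, $S\succ_vT$ and $T\succ_vS$ cannot both hold.*

*(b) If $X_v\perp\!\!\!\perp\boldsymbol X_T\mid\boldsymbol X_S$ and $X_v$ is monotone in $\boldsymbol X_S$, then $S\succ_vT$.*

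The proof is in App. A.2.

### 3.2 Recovering a Multitree

Lemma 3.2 compares disjoint sets, whereas two proposed parent sets may overlap. Conditioning on the bits of their common part would bring back the distortion caused by discretization. In a multitree, the common part is independent of the remaining members of both sets, so it can be averaged out.

**Algorithm 1 (DOM).** The input is the table. Each choice is resolved by taking the smallest index.

1. Let $N[v]$ consist of $v$ and all $u$ such that $\tilde X_u$ and $\tilde X_v$ are dependent.
2. For each inclusion-minimal set among $N[1],\dots,N[p]$, choose one vertex $r$ with $N[r]$ equal to that set, and declare it a root.
3. For every other vertex $v$, choose a declared root $r\in N[v]$ and form the pool
$$
C(v)=\{u: N[u]\subsetneq N[v]\}\ \cup\ \{u\ne v: N[u]=N[v],\text{ and } u=r\text{ or }u\succ_r v\}.
$$
4. Call $S\subseteq C(v)$ a *candidate* if it is maximal among the subsets of $C(v)$ whose members are pairwise independent according to Step 1. Return as the parents of $v$ the candidate $P$ such that
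$$
P\setminus S\ \succ_v\ S\setminus P\qquad\text{for every other candidate }S.
$$

**Theorem 3.3 (One bit identifies a multitree).** *For every monotone model on a multitree $G$, each instance of Step 4 has a unique solution, and Algorithm 1 returns a DAG that is Markov equivalent to $G$.*

If the true graph is a polytree, the competing graphs need not be restricted to multitrees.

**Corollary 3.4.** *Suppose the table comes from a monotone model on a polytree $G$. Among all DAGs that produce this table through a monotone model, those with the fewest edges are Markov equivalent to $G$.*

The proofs are in App. A.3.

### 3.3 Finite-Sample Guarantee

Suppose we have $n$ independent binary observations and all in-degrees are at most $\Delta\ge 1$. For $\alpha\in(0,1)$, put

$$
L=(2\Delta+1)\log(2p)+\log(2/\alpha),\qquad \xi=\sqrt{L/(2n)}.
$$

The sample version of DOM declares a pair dependent when its empirical covariance exceeds $3\xi$ in absolute value. It uses empirical gaps, and considers only candidates of size at most $\Delta$.

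Three positive population quantities enter the bound:

- $\kappa$, the least $|\operatorname{Cov}(b_u,b_v)|$ over linked pairs;
- $\pi$, the least probability of a pattern on at most $2\Delta$ bits;
- $\gamma$, the least of the gaps implied by the graph, namely those in (3) and (4) of App. A.3 with $|S|\le\Delta$ (or $1$ if there are none).

**Theorem 3.5 (Sample size).** *For a monotone model on a multitree, the sample version of DOM returns a member of the correct Markov equivalence class with probability at least $1-\alpha$, provided that*

$$
n>\max\Big\{\frac{18}{\kappa^2},\ \frac{8}{\pi^2\gamma^2}\Big\}\,L .
$$

*It runs in time $np^{O(\Delta)}$ and does not use the values of $\kappa$, $\pi$ or $\gamma$.*

The proof is in App. A.4.

## 4 On the Number of Levels Needed

### 4.1 Two Levels or Infinitely Many

The usual structural assumptions in causal discovery are preserved when an edge is deleted. Examples are bounds on degree, treewidth or number of edges, a lower bound on girth, and a known ordering into tiers. The following theorem settles identifiability for all such assumptions at once.

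**Theorem 4.1 (Dichotomy).** *Let $\mathcal G$ be a class of DAGs on $V$ that is closed under edge deletion. The following are equivalent.*

*(i) Every graph in $\mathcal G$ is a multitree.*

*(ii) Any two monotone models with graphs in $\mathcal G$ and the same table have Markov equivalent graphs. Here the thresholds are arbitrary and may differ between the models, and all variables may be binary.*

*(iii) For at least one fixed choice of thresholds, the conclusion of (ii) holds among the monotone models that are linear with log-concave noise.*

The proof is in App. A.5. On multitrees, the coarsest data suffice in a nonparametric model. Beyond multitrees, identification fails even with linear mechanisms, nearly Gaussian noise, known thresholds and any prescribed number of levels.

### 4.2 Arbitrary Graphs

In Thm. 4.1 the resolution is fixed before the distribution. If the order is reversed, every DAG can be recovered.

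**Theorem 4.2 (Distribution-dependent resolution).** *Let $\boldsymbol X$ satisfy (A1) on an arbitrary DAG $G$. Suppose it is faithful, meaning that every CI relationship of $\boldsymbol X$ is a d-separation in $G$. Then there is $\delta>0$, depending on the law of $\boldsymbol X$, with the following property. If every level of every variable has probability at most $\delta$, then among all DAGs that produce the table through a model satisfying (A1), those with the fewest edges are Markov equivalent to $G$.*

The proof is in App. A.6. It requires no smoothness, and covers linear models with arbitrary positive noise densities.

## 5 Conclusion

Without a Gaussian copula, discretization removes every equation that could confirm a latent CI relationship, apart from marginal independence. Monotonicity leaves inequalities that decide between competing separators. These recover multitrees from a single bit per variable. No other class closed under edge deletion can be recovered by any method at a fixed resolution.

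## References

- K. J. Arrow. *Social Choice and Individual Values*. Wiley, 1951.
- P. Boeken, E. Skapinakis, K. Genin, J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.
- R. Cui, P. Groot, T. Heskes. Copula PC algorithm for causal discovery from mixed data. *ECML PKDD*, 2016.
- X. Dong et al. Permutation-based rank test in the presence of discretization and application in causal discovery with mixed data. *ICML*, 2025.
- M. Drton, T. S. Richardson. Binary models for marginal independence. *JRSS B*, 2008.
- R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.
- J. Fan, H. Liu, Y. Ning, H. Zou. High dimensional semiparametric latent graphical model for mixed data. *JRSS B*, 2017.
- R. Hore, J. A. Soloff, R. F. Barber, R. J. Samworth. Testing conditional independence under isotonicity. arXiv:2501.06133, 2025.
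- J. Moss, S. Grønneberg. Partial identification of latent correlations with ordinal data. *Psychometrika*, 2023.
- Y. Ni, B. Mallick. Ordinal causal discovery. *UAI*, 2022.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- G. Rebane, J. Pearl. The recovery of causal poly-trees from statistical data. *UAI*, 1987.
- R. D. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.
- K. F. Siburg, C. Strothmann. Stochastic monotonicity and the Markov product for copulas. *J. Math. Anal. Appl.*, 2021.
- B. Sun, Y. Yao, G.-Y. Hao, Y. Qiu, K. Zhang. A conditional independence test in the presence of discretization. *ICLR*, 2025a. arXiv:2404.17644.
- B. Sun, Y. Yao, X. Dong, Z. Liu, T. Liu, Y. Qiu, K. Zhang. A sample efficient conditional independence test in the presence of discretization. *ICML*, 2025b. arXiv:2506.08747.
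- M. Tavassolipour, S. A. Motahari, M.-T. Manzuri Shalmani. Learning of tree-structured Gaussian graphical models on distributed data under communication constraints. arXiv:1809.08067, 2018.
- J. Textor, A. Idelberger, M. Liśkiewicz. Learning from pairwise marginal independencies. *UAI*, 2015.
- T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
- Y. Zeng, Z. Lai, K. Zhou, F. Liu, F. Xie. Beyond multiple proxies: Bivariate latent causal discovery from mixed data. arXiv:2612.18746, 2026.

# Appendix

## A Proofs and Derivations

We use the standard Markov properties of DAGs. We also use the fact that two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).

### A.1 Proof of Thm. 2.1 and Cor. 2.2

The table is a multilinear function of the noise densities, so it is also defined for signed densities. We construct signed densities at which a certain Jacobian is nonsingular, and then transfer this property to true densities near $f$.

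**Step 1: coordinates on $\mathcal I(H)$.** For each $v$, choose functions $\chi_{v,0}=1,\chi_{v,1},\dots,\chi_{v,M_v-1}$ on the levels that are orthonormal under the uniform law. A table $\tau$ is determined by its moments

$$
m_a(\tau)=\sum_k\tau(k)\prod_v\chi_{v,a_v}(k_v),\qquad a\in\prod_v\{0,\dots,M_v-1\}.
$$

Let $\mathcal C$ be the set of indices $a$ whose support $\{v:a_v\ne0\}$ is nonempty and connected in the graph of linked pairs. For $\tau\in\mathcal I(H)$, every moment factors over the connected components of its support. Hence the continuous map $\tau\mapsto(m_a(\tau))_{a\in\mathcal C}$ is injective on $\mathcal I(H)$.

Let $\Psi(g)\in\mathbb R^{\mathcal C}$ be this vector for the table generated by noise densities $g$. Every model on $H$ has its table in $\mathcal I(H)$. It therefore suffices to show that $\Psi$ maps the densities $\eta$-close to $f$ onto a set with nonempty interior.

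**Step 2: signed responses to the roots.** For each $a\in\mathcal C$, fix a distinguished vertex of its support and a spanning tree $E_a$ of the support consisting of linked pairs. Give each edge $e\in E_a$ its own independent uniform sign $\zeta_{a,e}$, and assign this sign to a root that is an ancestor of both endpoints. Let $\omega_r$ be the vector of signs assigned to the root $r$, and let $\omega=(\omega_r)_r$.

For $\theta\in\mathbb R^{\mathcal C}$, put $\theta_{a,v}=\theta_a$ if $v$ is the distinguished vertex of $a$, and $\theta_{a,v}=1$ otherwise. Define

$$
K_v(k\mid\omega)=\frac1{M_v}\Big[1+\sum_{a\in\mathcal C:\ a_v\neq0}\theta_{a,v}\,\chi_{v,a_v}(k)\prod_{e\in E_a:\ v\in e}\zeta_{a,e}\Big].
$$

This function may be negative. It sums to one over $k$, is affine in $\theta$, and involves $\omega_r$ only for roots $r$ that are ancestors of $v$.

Set $\tau_\theta(k)=\mathbb E_\omega\prod_vK_v(k_v\mid\omega)$. For $c\in\mathcal C$, orthonormality gives

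$$
m_c(\tau_\theta)=\mathbb E_\omega\prod_{v:\ c_v\ne0}\ \sum_{a\in\mathcal C:\ a_v=c_v}\theta_{a,v}\prod_{e\in E_a:\ v\in e}\zeta_{a,e}.
$$

In each term of the expansion, every vertex in the support of $c$ selects an index $a$. The expectation vanishes unless every sign occurs zero or two times. Since $E_a$ is connected, an index selected by one vertex must then be selected by its whole support. Such a term equals the product of $\theta_a$ over the selected indices. If only one index is selected, it is $c$. Thus

$$
m_c(\tau_\theta)=\theta_c+\text{terms of degree at least two in }\theta. \tag{1}
$$

**Step 3: realization by additive noise.** We construct finitely supported signed noise laws of total mass one that generate $\tau_\theta$. Let $\mathbb F$ be the countable field generated by the thresholds and the entries of $B$. We choose the atoms successively so that all of them, together with $1$, are linearly independent over $\mathbb F$. Each choice excludes only countably many points, so it can be made in any open interval.

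For a root $r$, we have $X_r=\varepsilon_r$. For each pair $(\omega_r,k)$, place one atom in the interior of level $k$. Give it weight $\mathbb P(\omega_r)K_r(k\mid\omega)$. The value of $\varepsilon_r$ then encodes $\omega_r$.

Treat the non-roots next, in topological order. Write $X_v=o+\varepsilon_v$, where $o=\sum_{u\neq v}A_{vu}\varepsilon_u$ involves only earlier noises and takes finitely many values. We want the signed distribution function $F_v$ of $\varepsilon_v$ to satisfy

$$
F_v(d_{v,m}-o)=\sum_{k\le m}K_v(k\mid\omega) \tag{2}
$$

for every $m$ and every configuration of the earlier noises.

These requirements are consistent. If $d_{v,m}-o=d_{v,m'}-o'$, then linear independence forces $m=m'$, and $\varepsilon_u=\varepsilon'_u$ whenever $A_{vu}\neq0$. By hypothesis this includes every root ancestor of $v$, so the right sides of (2) agree.

The points $d_{v,m}-o$ cut the line into finitely many open intervals. Place one atom in each. As weights, take the successive differences of the sequence that starts with $0$, lists the values in (2) from left to right, and ends with $1$. Then (2) holds.

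Now sum out the non-root noises in reverse topological order. By (2), vertex $v$ contributes the factor $K_v(k_v\mid\omega)$, which involves no other non-root noise. Summing out the roots then gives $\tau_\theta$.

The atoms do not depend on $\theta$, and their weights are affine in $\theta$. Since $A_{vv}=1$, linear independence also shows that no configuration puts any $X_v$ on a threshold. We may therefore replace every atom by a sufficiently narrow smooth bump without changing the table. This yields tuples of smooth, compactly supported signed densities

$$
g^0+\sum_{a\in\mathcal C}\theta_ag^a,\qquad \int g^0_v=1,\qquad\int g^a_v=0,
$$

that generate $\tau_\theta$.

**Step 4: return to probability densities.** For a tuple $g$ of integrable functions, let $J(g)$ be the Jacobian determinant at $\theta=0$ of $\theta\mapsto\Psi(g+\sum_a\theta_ag^a)$. By (1), $J(g^0)=1$.

Put $f^\lambda=(1-\lambda)f+\lambda g^0$. By multilinearity, $J(f^\lambda)$ is a polynomial in $\lambda$. It equals one at $\lambda=1$, so it is nonzero for all sufficiently small $\lambda>0$.

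The ratios $g^0_v/f_v$ and $g^a_v/f_v$ are smooth with compact support. Hence, for small $\lambda$ and $\theta$, the tuple $f^\lambda+\sum_a\theta_ag^a$ consists of positive probability densities and is $\eta$-close to $f$. Fix such a $\lambda$. By the inverse function theorem, the images of these tuples under $\Psi$ contain an open set. This proves Thm. 2.1. ∎

For Cor. 2.2, take a model on $H$ whose table lies in the open set of Thm. 2.1. Keep its noise and add the edge with weight $w$. The new table lies in $\mathcal I(G)=\mathcal I(H)$ and converges to the old table as $w\to0$. For small $w$ it stays in the open set, so it is also generated on $H$. ∎

### A.2 Proof of Lem. 3.2

(a) Suppose that $s$ witnesses $S\succ_vT$ and $t$ witnesses $T\succ_vS$. The first relation gives $\mu(s,\bar t)>\mu(\bar s,t)$. The second gives the reverse inequality.

(b) Let $q(\boldsymbol x)=\mathbb P(b_v=1\mid\boldsymbol X_S=\boldsymbol x)$. Put $s_j=1$ if $q$ increases in $x_j$, and $s_j=0$ otherwise. Almost surely, $q(\boldsymbol X_S)>q(\boldsymbol h_S)$ on $\{b_S=s\}$ and $q(\boldsymbol X_S)<q(\boldsymbol h_S)$ on $\{b_S=\bar s\}$. By conditional independence, $\mu(b_S,b_T)=\mathbb E[q(\boldsymbol X_S)\mid b_S,b_T]$. All patterns have positive probability, so

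$$
\mu(s,t)>q(\boldsymbol h_S)>\mu(\bar s,t')\qquad\text{for all }t,t'. \qquad ∎
$$

### A.3 Proof of Thm. 3.3 and Cor. 3.4

**Lemma A.1 (Directed paths).** *In a multitree satisfying (A1), the variables along a directed path $v_0\to\dots\to v_k$, $k\ge1$, form a Markov chain, and $X_{v_k}$ is monotone in $X_{v_0}$. If (A2) also holds, then $X_{v_0}$ is monotone in $X_{v_k}$.*

*Proof.* Let $O$ be the set of parents of $v_j$ other than $v_{j-1}$. No vertex of $O$ is linked to $v_{j-1}$, so none is linked to an ancestor of $v_{j-1}$. Hence $\boldsymbol X_O$ is independent of $(X_{v_0},\dots,X_{v_{j-1}})$. By the local Markov property, the law of $X_{v_j}$ given these earlier variables is its law given its parents, averaged over the marginal law of $\boldsymbol X_O$. It depends only on $X_{v_{j-1}}$, and is monotone in it.

The reversed sequence is also a Markov chain, and (A2) says that its transitions are monotone.

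Finally, monotone transitions compose. If every upper tail probability of $\nu'$ strictly exceeds that of $\nu$, then the quantile coupling gives $\int q\,d\nu'>\int q\,d\nu$ for every bounded strictly increasing $q$. The other sign combinations are the same. ∎

Let $R(v)$ be the set of roots that are ancestors of $v$. By (A3), $N[v]$ is exactly the set of vertices linked to $v$, that is, the set of $u$ with $R(u)\cap R(v)\ne\emptyset$. In particular, the roots in $N[v]$ are those in $R(v)$. It follows that

$$
N[u]\subseteq N[v]\iff R(u)\subseteq R(v).
$$

Step 2 therefore selects, for each root $r$ of $G$, one vertex $r'$ with $R(r')=\{r\}$.

**Lemma A.2 (Changing a root).** *Consider a monotone model on a multitree, and let $R(r')=\{r\}$. Reverse the directed path from $r$ to $r'$. The result is a Markov equivalent multitree on which the same law is a monotone model. The sets $R(v)$ are unchanged, except that $r'$ replaces $r$.*

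*Proof.* Distinct parents of a vertex have disjoint root sets. So every vertex of $U=\{v:R(v)=\{r\}\}$ other than $r$ has exactly one parent, and that parent lies in $U$. Thus $U$ spans a tree directed away from $r$ and receives no edge from outside.

After the reversal, this tree is directed away from $r'$. The graph is still acyclic, vertices in $U$ still have at most one parent, and vertices outside $U$ keep their parents. The skeleton and v-structures are therefore unchanged.

The descendants of $r'$ are now the former descendants of $r$. This gives the statement about root sets. The linked pairs are thus unchanged, so the graph is a multitree and (A3) holds. On each reversed edge, the child has a single parent both before and after the reversal, so (A1) and (A2) exchange roles. ∎

**Proof of Thm. 3.3.** By Lem. A.2, we may assume that the declared roots are the roots of $G$. We first establish two families of inequalities.

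Suppose $u$ lies strictly between a root $r$ and a vertex $v$ on a directed path. By Lem. A.1, $X_r\perp\!\!\!\perp X_v\mid X_u$ and $X_r$ is monotone in $X_u$. Lem. 3.2(b) gives

$$
\operatorname{gap}_r(u,v)>0. \tag{3}
$$

Next let $P=\mathrm{pa}(v)$. Let $S$ be a set of pairwise unlinked non-descendants of $v$ such that $P\setminus S$ and $S\setminus P$ are nonempty. Put $Q=P\cap S$ and $D=(P\cup S)\setminus Q$. Both $P$ and $S$ are pairwise unlinked, so no vertex of $Q$ is linked to a vertex of $D$. Hence $\boldsymbol X_Q\perp\!\!\!\perp\boldsymbol X_D$. With the local Markov property, this gives

$$
\mathbb P(X_v>y\mid\boldsymbol X_D=\boldsymbol x_D)=\int\mathbb P\big(X_v>y\mid\boldsymbol X_{P\setminus S}=\boldsymbol x_{P\setminus S},\ \boldsymbol X_Q=\boldsymbol z\big)\,d\mathbb P_{\boldsymbol X_Q}(\boldsymbol z).
$$

The right side does not involve $\boldsymbol x_{S\setminus P}$. By (A1), it is strictly monotone in each coordinate of $\boldsymbol x_{P\setminus S}$. Lem. 3.2(b) gives

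$$
\operatorname{gap}_v(P\setminus S,\ S\setminus P)>0. \tag{4}
$$

Now fix a non-root $v$, and let $r\in R(v)$ be the root chosen in Step 3.

*The pool contains every parent.* A parent $u$ satisfies $N[u]\subseteq N[v]$. If the inclusion is strict, or if $u=r$, then $u\in C(v)$. Otherwise $r\in R(u)$ and $u$ lies strictly between $r$ and $v$. Then $u\succ_rv$ by (3), so again $u\in C(v)$.

*The pool contains no descendant.* A descendant $u\neq v$ satisfies $N[u]\supseteq N[v]$ and $u\ne r$. The vertex $v$ lies strictly between $r$ and $u$, so $v\succ_ru$ by (3). Lem. 3.2(a) excludes $u\succ_rv$. Hence $u\notin C(v)$.

*The parent set is a candidate.* Its members are pairwise unlinked. Any $u\in C(v)$ shares an ancestor with $v$. This ancestor is not $v$ itself, because $u$ is not a descendant of $v$. So $u$ is linked to a parent of $v$, and $P$ is maximal.

*The parent set is the unique solution.* Any other candidate $S$ consists of pairwise unlinked non-descendants. By maximality, neither of $P$ and $S$ contains the other. Thus (4) shows that $P$ satisfies the condition in Step 4, and Lem. 3.2(a) shows that $S$ does not. ∎

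**Proof of Cor. 3.4.** Let the skeleton of $G$ have $c$ components, so that $G$ has $p-c$ edges. Adjacent vertices of $G$ are dependent in the table. Any DAG $G'$ that produces the table must keep them in one component. So $G'$ has at most $c$ components and at least $p-c$ edges. Equality forces $G'$ to be a polytree. By Thm. 3.3, the output of Algorithm 1 is then Markov equivalent to both $G$ and $G'$. ∎

### A.4 Proof of Thm. 3.5

There are at most $(2p)^{2\Delta+1}$ nonempty patterns on at most $2\Delta+1$ bits. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all their frequencies are within $\xi$ of their probabilities. We work on this event. The bound on $n$ says that $\xi<\kappa/6$ and $\xi<\pi\gamma/4$.

Every covariance is estimated within $3\xi$. Hence Steps 1 and 2 agree with their population versions.

Since $\gamma\le1$, we have $\xi<\pi$, so every conditioning pattern used by the algorithm occurs in the sample. For a conditional probability $x/y$ with estimate $\hat x/\hat y\le1$,

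$$
\Big|\frac{\hat x}{\hat y}-\frac xy\Big|\le\frac{|\hat x-x|}{y}+\frac{\hat x}{\hat y}\cdot\frac{|\hat y-y|}{y}\le\frac{2\xi}\pi .
$$

Each gap is thus estimated within $4\xi/\pi<\gamma$. So (3), and (4) for $|S|\le\Delta$, hold for the empirical gaps. Lem. 3.2(a) also holds for the empirical table. These are the only facts about gaps used in the last four paragraphs of the proof of Thm. 3.3, so the output is correct.

Each vertex has at most $p^\Delta$ candidates, and each comparison uses at most $2\Delta+1$ columns of the data. This gives the running time. ∎

### A.5 Proof of Thm. 4.1

Algorithm 1 depends only on the table, so Thm. 3.3 gives (i)⇒(ii). The implication (ii)⇒(iii) is immediate.

Suppose (i) fails, and fix any thresholds. Some graph in $\mathcal G$ contains two distinct directed paths that have the same endpoints and no other common vertex. Delete all other edges to obtain $G\in\mathcal G$. Then delete the last edge of one path to obtain $H\in\mathcal G$. These graphs have different skeletons, so they are not Markov equivalent. In both, every vertex on the two paths descends from the common starting vertex, and the other vertices are isolated. So they have the same linked pairs.

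Give every edge of $H$ weight one, and let each $f_v$ be the standard normal density $\varphi$. For any $\eta\in(0,1)$, Cor. 2.2 gives a model on $H$ and a model on $G$, with extra weight $w\in(0,1]$, that have the same table. Their noise densities have the form $\varphi e^{\psi_k}$ with $|\psi_k'|,|\psi_k''|\le\eta$, so they are log-concave. Both models satisfy (A1). It remains to check (A2) and (A3) for small $\eta$.

Take distinct vertices $u,v$ on the paths and any $w\in[0,1]$, where $w=0$ represents $H$. Under standard Gaussian noise, $(X_u,X_v)$ is nondegenerate and has positive covariance. By compactness, its density $p_0$ satisfies $\partial_x\partial_y\log p_0\ge c$ for some $c>0$ independent of $w$. Given $(X_u,X_v)=(x,y)$, the Gaussian noise has the law of $x\boldsymbol\ell+y\boldsymbol\ell'+\boldsymbol Z$. Here $\boldsymbol\ell,\boldsymbol\ell'$ are bounded uniformly in $w$, and the law of $\boldsymbol Z$ does not depend on $(x,y)$.

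Under the perturbed noise, the density of $(X_u,X_v)$ is therefore

$$
p_0(x,y)\;\mathbb E\,e^{W},\qquad W=\sum_k\psi_k(x\ell_k+y\ell'_k+Z_k).
$$

Let $\mathbb E_*$ and $\operatorname{Cov}_*$ refer to the law of $\boldsymbol Z$ reweighted in proportion to $e^W$. Then

$$
\partial_x\partial_y\log\mathbb Ee^W=\mathbb E_*[\partial_x\partial_yW]+\operatorname{Cov}_*(\partial_xW,\partial_yW)=O(\eta),
$$

uniformly in $x$, $y$ and $w$. For small $\eta$, the mixed derivative of the perturbed log-density is thus positive everywhere. The conditional densities then have strictly increasing likelihood ratios, so each of $X_u,X_v$ is monotone in the other. This gives (A2). It also gives $\operatorname{Cov}(b_u,b_v)>0$, and hence (A3). So (iii) fails. ∎

### A.6 Proof of Thm. 4.2

Call a DAG *compatible* if it produces the table through a model satisfying (A1). Consider a sequence of discretizations whose largest level probability tends to zero. We claim that if $G'$ is compatible for each of them, then $\boldsymbol X$ is Markov to $G'$.

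Transform the marginals of $\boldsymbol X$ to be uniform on $(0,1)$. The mesh of the thresholds then tends to zero. Pass to a subsequence along which the signs in (A1) for $G'$ are constant. Fix $v$. Let $\boldsymbol Z$ collect its parents in $G'$, and let $\boldsymbol W$ collect its other non-descendants in $G'$. We must show that $X_v\perp\!\!\!\perp\boldsymbol W\mid\boldsymbol Z$.

If $\boldsymbol Z$ is empty, the independence holds on every grid, and hence in the limit. Otherwise, reflect coordinates of $\boldsymbol Z$ so that all signs are positive. The averaging argument of Lem. 3.2(b), applied in the model on $G'$, gives

$$
\mathbb P(X_v>y\mid\boldsymbol Z\in I,\ \boldsymbol W\in J)\le\mathbb P(X_v>y\mid\boldsymbol Z\in I',\ \boldsymbol W\in J'). \tag{5}
$$

Here $y$ is a threshold, $I,I',J,J'$ are boxes made of grid cells, and $I$ lies below $I'$ in every coordinate. Inequality (5) concerns only the table, so it holds for the true law. By approximation, it extends to every $y\in(0,1)$ and all nondegenerate boxes with $I$ strictly below $I'$.

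Fix $y$ and put $q(\boldsymbol z,\boldsymbol w)=\mathbb P(X_v>y\mid\boldsymbol Z=\boldsymbol z,\boldsymbol W=\boldsymbol w)$. By Lebesgue's differentiation theorem and (5), there is a set $E$ of full measure on which $q(\boldsymbol z,\boldsymbol w)\le q(\boldsymbol z',\boldsymbol w')$ whenever $\boldsymbol z<\boldsymbol z'$ in every coordinate. Define

$$
\rho(\boldsymbol c)=\sup\{q(\boldsymbol z,\boldsymbol w):(\boldsymbol z,\boldsymbol w)\in E,\ \boldsymbol z<\boldsymbol c\}.
$$

This function is nondecreasing and lower semicontinuous. On $E$ we have

$$
\rho(\boldsymbol z)\le q(\boldsymbol z,\boldsymbol w)\le\rho(\boldsymbol z+s\boldsymbol 1)\qquad\text{for all small }s>0.
$$

Along each line parallel to $\boldsymbol 1$, the function $\rho$ has at most countably many jumps. By Fubini's theorem, $\rho(\boldsymbol z+s\boldsymbol 1)\to\rho(\boldsymbol z)$ as $s\downarrow0$ for almost every $\boldsymbol z$. Hence $q(\boldsymbol z,\boldsymbol w)=\rho(\boldsymbol z)$ almost everywhere, which proves the claim.

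There are finitely many DAGs on $V$. So there is $\delta>0$ such that, whenever all level probabilities are at most $\delta$, the vector $\boldsymbol X$ is Markov to every compatible $G'$. By faithfulness, every d-separation of such a $G'$ holds in $G$. Nonadjacent vertices can always be d-separated and adjacent ones cannot, so the skeleton of $G'$ contains that of $G$.

Since $G$ is itself compatible, a compatible $G'$ with the fewest edges has the same skeleton as $G$. For an unshielded triple, take a set that d-separates its endpoints in $G'$, and hence in $G$. In both graphs, the middle vertex is a collider exactly when it lies outside this set. So the v-structures also agree. ∎

## B Discussion of Assumptions

### B.1 Models that satisfy the assumptions

On a multitree, let $X_v=\sum_{u\in\mathrm{pa}(v)}g_{vu}(X_u)+\varepsilon_v$, with strictly monotone $g_{vu}$ and independent noises that have positive densities. Then (A1) holds. Assumption (A2) holds in each of two cases:

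1. The $g_{vu}$ are linear and the noise densities are log-concave.
2. For every edge $u\to v$, the remainder $X_v-g_{vu}(X_u)$ has a strictly log-concave density.

In both cases the remainder is independent of $X_u$ and has a positive log-concave density $k$. In the first case this follows because convolution preserves log-concavity (Prékopa, 1973).

For $y'>y$, the ratio of the conditional densities of $X_u$ given $X_v=y'$ and $X_v=y$ is proportional to $k(y'-g_{vu}(x))/k(y-g_{vu}(x))$. This is a nondecreasing function of $g_{vu}(x)$. In the second case it is nonconstant by strictness. In the first case, a constant ratio would make a translate of $k$ proportional to $k$, which is impossible for a density. A monotone, nonconstant ratio of positive densities moves every tail probability strictly in the same direction. This proves (A2).

On a polytree, (A3) follows from (A1). For distinct linked vertices $u,v$, let $a$ be the top of the unique path between them. Then $b_u\perp\!\!\!\perp b_v\mid X_a$. By Lem. A.1, both conditional means are nonconstant monotone functions of $X_a$, and at least one is strictly monotone. So $\operatorname{Cov}(b_u,b_v)\ne0$.

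### B.2 Assumption (A2) cannot be dropped

Let $X_1,e_2,e_3$ be standard normal and let $\zeta$ be a uniform sign, all independent. For $c\ge0$, put

$$
X_2=X_1+c\zeta+e_2,\qquad X_3=X_2+\sqrt{1+c^2}\,e_3,
$$

and observe the signs $s_j$ of the $X_j$. By symmetry, the table is determined by the three moments $\mathbb E[s_is_j]$. For $i<j$, these equal $\mathbb P(|X_j-X_i|<|X_i|)>0$.

At $c=0$ we have $\mathbb E[s_1s_2]>\mathbb E[s_1s_3]$. As $c\to\infty$, the first moment decays exponentially, while the second is of order $1/c$. The two are therefore equal at some $c$. The table is then invariant under exchanging variables 2 and 3. It is produced by both $1\to2\to3$ and $1\to3\to2$, through linear models satisfying (A1) and (A3).

If a causal order is known, (A2) is not needed. Take $C(v)$ to be the set of earlier vertices in $N[v]$, and declare $v$ a root if this set is empty. The analysis of Step 4 uses only (A1) and (A3).

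### B.3 Assumption (A3) cannot be dropped

Let $\boldsymbol Y$ and $\boldsymbol e$ be independent standard normal vectors in $\mathbb R^2$, and let $O$ be the rotation by $45^\circ$. Put $\boldsymbol Z=(O\boldsymbol Y+\boldsymbol e)/\sqrt2$. Then also $\boldsymbol Y=(O^{\top}\boldsymbol Z+\boldsymbol e')/\sqrt2$, with $\boldsymbol e'$ standard normal and independent of $\boldsymbol Z$. The same law thus satisfies (A1) and (A2) on two oppositely directed two-layer multitrees, which are not Markov equivalent.

## C Related Work

Most work on discretized variables assumes a latent Gaussian copula. This includes the estimator of Fan et al. (2017), copula PC (Cui et al., 2016), DCT and its more efficient successor (Sun et al., 2025a,b), and the rank test of Dong et al. (2025). Tavassolipour et al. (2018) recover Gaussian trees from signs. Without normality, Moss and Grønneberg (2023) show that latent correlations are only partially identified. Ni and Mallick (2022) model causal relations between the ordinal variables themselves. Zeng et al. (2026) orient a single latent pair from one continuous and one ordinal measurement, using a non-injective mechanism and small noise. To our knowledge, earlier work neither identifies latent multitrees nonparametrically from binary data nor characterizes the classes for which this is possible.

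The closest precedent for Lem. 3.2(b) is Hore et al. (2025). They use stochastic monotonicity to test CI by comparing observations with ordered conditioning values, and we use the same principle for an observed cut. The observation that two disjoint sets cannot both be decisive is familiar from social choice (Arrow, 1951). Reading ancestral information from marginal independences is also established (Rebane and Pearl, 1987; Textor et al., 2015). What is new here is that comparisons between separators determine a whole multitree, and that this class is maximal.

Shah and Peters (2020) prove that CI testing is hard for unrestricted continuous distributions. Thm. 2.1 concerns a different obstruction, which persists in smooth linear models. It is modeled on the theorem of Evans (2018) that unrestricted hidden variables impose no equations beyond the nested Markov constraints, and it uses connected-set coordinates as in Drton and Richardson (2008). Our proof must reach the full dimension using only the additive noises of a fixed linear system.

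Thm. 4.2 is related to results on the stability of CI under weak limits, obtained from stochastic monotonicity by Siburg and Strothmann (2021) and from equicontinuity by Boeken et al. (2026).

## D Limitations

We assume that there are no unmeasured confounders. The impossibility results concern the case in which every variable is discretized; with some continuous measurements, larger classes may be identifiable. The margins in Thm. 3.5 can decay exponentially with depth and in-degree, so the sample size is logarithmic in $p$ only when these margins stay bounded away from zero. Thm. 4.2 gives no explicit value of $\delta$. This paper is theoretical, and DOM has not been evaluated empirically.
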